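# STRONG APPROXIMATION OF COUNTING PROCESS MARTINGALES WITH BOUNDED ERROR: AN INDEPENDENT-INCREMENTS APPROACH

Claude

*Autonomous unpublished manuscript*

A sum of $n$ independent real-valued point process martingales on a finite interval, with bounded jumps and bounded intensities, is shown to lie within uniform distance $O(1)$ of a compensated compound Poisson process. The distance has an exponential tail, with constants free of $n$. Thus the logarithm in the Komlós–Major–Tusnády bound disappears when the approximating process is allowed to jump. The same bound is established for the score process of a Cox model with a time-dependent effect. It requires a bounded scalar covariate (or one contrast of a covariate vector), a bounded regression function and an integrable baseline hazard, but no smoothness. Both results derive from a coupling of a martingale having bounded increments with a sum of independent variables, in which the error is governed by Hellinger distances between conditional laws. An example shows that no process with independent increments achieves an error of smaller order.

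*Key words and phrases.* Strong approximation, counting process, martingale, Cox regression model, partial likelihood, Hellinger distance.

**1. The model.** Suppose that $n$ independent, identically distributed individuals are observed on $[0,1]$, and that the counting process $N_i$ of individual $i$ has intensity

$$\lambda_i(t)=Y_i(t)\lambda_0(t)r_i(t),\qquad r_i(t)=\exp[\beta_0(t)Z_i(t)].\tag{1.1}$$

Here $Y_i$ indicates being at risk, $Z_i$ is a covariate, and $\lambda_0$ and $\beta_0$ are unknown functions. This is the model of Zucker and Karr (1990). Put $M_i(t)=N_i(t)-\int_0^t\lambda_i(s)\,ds$ and

$$A=\frac{\sum_iY_ir_iZ_i}{\sum_iY_ir_i},\qquad a=\frac{E[Y_1r_1Z_1]}{E[Y_1r_1]}.$$

Inference about $\beta_0$ rests on the score process and its i.i.d. counterpart,

$$\mathcal U_n(t)=\sum_{i=1}^n\int_0^t(Z_i-A)\,dM_i,\qquad \mathcal M_n(t)=\sum_{i=1}^n\int_0^t(Z_i-a)\,dM_i.\tag{1.2}$$

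Silverman (1982) had approximated a penalized density estimator uniformly by means of the theorem of Komlós, Major and Tusnády (1975), hereafter KMT. Zucker and Karr explain in their Section 7 that they could not follow him, because no such theorem existed for the martingales in (1.2). Their distribution theory is therefore pointwise.

We supply the missing approximation, with an error smaller than that of KMT. Let $L_n$ be the pure jump process with independent increments whose jumps of size in $B$ occur at rate

$$n\lambda_0(t)E\big[Y_1(t)r_1(t)1\{Z_1(t)-a(t)\in B\}\big].\tag{1.3}$$

If $Z_i$ and $\beta_0$ are bounded and $\lambda_0$ is integrable, then $L_n$ can be constructed so that, for all $n$ and all $x\ge0$,

$$P\Big\{\sup_t|\mathcal U_n(t)-L_n(t)|>C(1+x)\Big\}\le e^{-x}.\tag{1.4}$$

In other words, the dependence created by the evolving risk sets is worth only a bounded number of failures, however large the sample. The usual Brownian approximation, with $\log n+x$ in place of $1+x$, is a corollary.

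Earlier approximations that we know of have errors that grow with $n$.

- Koning (1994) obtained a bound of KMT type for the basic martingale of the random censoring model without covariates. Kurtz (1978) obtained one for density-dependent Markov chains.
- Tian, Zucker and Wei (2005) used strong approximation to build confidence bands for a kernel estimator in (1.1).
- For residual-marked empirical processes, the Gaussian couplings of Cattaneo and Yu (2024) have errors that are powers of $n$ on the present scale. See Cattaneo, Masini and Underwood (2026) for recent work on other Gaussian couplings.
- Closest in spirit are Poisson approximations of the uniform empirical process. That of Bretagnolle and Massart (1989) has error $\log n$. Major (1990) does better on short intervals, and Horváth (1990) gives a lower bound.

The paper proceeds as follows. Section 2 describes the coupling and Section 3 fixes notation and assumptions. Section 4 contains the basic construction. It is applied to martingales in discrete time in Section 5, to point processes in Section 6, and to the score process and the penalized estimator in Section 7. Section 8 gives lower bounds and Section 9 discusses extensions.

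One limitation should be stated at the outset. Our processes are real-valued, except in Theorem 2(b), which treats finitely many counting processes jointly. For a vector of continuous covariates we obtain (1.4) for each contrast, but not for all contrasts jointly.

**2. Coupling two compensated processes.** The intensity of a sum of $n$ independent counting processes differs from its mean by an amount of order $n^{1/2}$. Any coupling with a Poisson process must therefore leave about $n^{1/2}$ points unmatched. Thinning places these points at random, which produces an error of order $n^{1/4}$. To do better, they must be placed so as to cancel the difference between the compensators, and this must not disturb the law of either process.

Our method is to conceal the current gap between the two processes from one of them. In discrete time the steps are these.

1. Draw the next independent variable, and let the next martingale variable agree with it as often as possible. Decide the disagreements by the *rank* of the gap in its conditional law given the public history. The rank is uniform, so the martingale keeps its law.
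2. Make the gap public whenever it is an outlier of that conditional law. This confines the conditional law to a short interval, and a potential function shows that it is seldom necessary.
3. The compensated gap now stays within a constant of its conditional mean. That mean is a martingale whose variance is of the order of a sum of squared Hellinger distances.

Several ideas are borrowed. Marton (1996) observed that under a maximal coupling the conditional probability of disagreement is small in mean square, and Lemma 1(b) is a variant of this. Steering a process while preserving its law in a smaller filtration is familiar from models of insider trading [Back (1992); Çetin and Xing (2013)]. Balancing a sum while controlling the law of the state appears in Liu, Sah and Sawhney (2022). That order $n^{1/2}$ extra points can be hidden in a sample underlies Low and Zhou (2007). The dyadic argument of Section 5 goes back to Dudley (1969).

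**3. Notation, assumptions and preliminaries.**

*Notation.* For finite measures $F,G$ with densities $f,g$ relative to a common measure, let $h^2(F,G)=\int(\sqrt f-\sqrt g)^2$. Let $\mathcal D_j$ be the dyadic partition of $[-1,1]$ into $2^j$ intervals of equal length, and put

$$h_j^2(F,G)=\sum_{I\in\mathcal D_j}\big(\sqrt{F(I)}-\sqrt{G(I)}\big)^2,\qquad d(F,G)=\sum_{j\ge1}2^{-3j/2}h_j^2(F,G).$$

Then $h_j\le h_{j+1}\le h$ and $d\le h^2$. Both $h$ and $h_j$ obey the triangle inequality. Their squares are jointly convex and positively homogeneous, hence subadditive. If $F\le G$, then $h^2(F,G)$ is at most the mass of $G-F$.

For probability measures, $\|\pi-\pi'\|=\sup_B|\pi(B)-\pi'(B)|$. We define

$$\phi(z)=(|z|-1)_+,\qquad\Phi(\pi,\pi')=\iint\phi(z-z')\,\pi(dz)\,\pi'(dz'),\qquad\Phi(\pi)=\Phi(\pi,\pi).$$

If $\eta_k$ has conditional law $F_k$ given the past, its centered partial sums are

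$$S_k(\eta)=\sum_{l\le k}\Big[\eta_l-\int y\,F_l(dy)\Big].$$

Constants $C$ are absolute, except in Section 7, and may change from line to line. Each construction specifies a joint law. It is carried to an extension of the original probability space by the transfer theorem [Kallenberg (2002), Theorem 6.10].

*Assumptions.* The following are used only for the model (1.1).

ASSUMPTION A. The triples $(N_i,Y_i,Z_i)$ are i.i.d. The processes $Y_i$ and $Z_i$ are predictable for the filtration of individual $i$, with $Y_i\in\{0,1\}$ and $0\le Z_i\le1$.

ASSUMPTION B. The function $\beta_0$ is bounded and measurable, and $\int_0^1\lambda_0<\infty$.

When a denominator vanishes we set $a=0$ or $A=a$, respectively. Recurrent events are allowed, and no lower bound on the information is required.

**4. Preliminary lemmas.** We begin with a single step. Let $F$ and $G$ be probability measures on a bounded interval. Suppose that they give equal mass to each cell of a finite partition into Borel sets of diameter at most 1.

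Let $\gamma$ be the following coupling of $G$ and $F$. It places $F\wedge G$ on the diagonal, and in each cell $I$ with $(F-G)_+(I)>0$ it adds

$$\frac{(G-F)_+|_I\otimes(F-G)_+|_I}{(F-G)_+(I)}.$$

Let $\Gamma(x,\cdot)$ be the quantile function of the second coordinate under $\gamma$, given that the first is $x$. It is nondecreasing. If $W$ is uniform on $(0,1)$, then for $G$-almost every $x$,

$$P\{\Gamma(x,W)\ne x\}=(1-f(x)/g(x))_+.\tag{4.1}$$

LEMMA 1. *Let $\pi$ be a probability measure carried by an interval of length 6, with quantile function $q$. Let $\xi\sim G$ and $W$ be independent, and put $\Delta=q(W)$ and $\eta=\Gamma(\xi,W)$. Let $\pi^y$ be the conditional law of $\Delta+\xi-\eta$ given $\eta=y$. Then, with $h=h(F,G)$:*

(a) *$\eta$ has law $F$ and lies in the same cell as $\xi$.*

(b) $E\|\pi^\eta-\pi\|^2\le4h^2$.

(c) $E\Phi(\pi^\eta)\le\Phi(\pi)+64h^2$.

PROOF. Part (a) holds because $(\xi,\eta)$ has law $\gamma$. For the other parts we use

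$$\int\frac{(f-g)^2}{f\vee g}\le4h^2.\tag{4.2}$$

Put $\sigma_x(B)=P\{q(W)\in B,\ \Gamma(x,W)=x\}$. Then $\sigma_x\le\pi$, and by (4.1) the mass of $\sigma_x$ is $(f\wedge g)/g$, evaluated at $x$. Restricting to the event $\{\eta=\xi\}$ gives $f(y)\pi^y\ge g(y)\sigma_y$ for almost every $y$. The measure $g\sigma_y/(f\vee g)$ therefore lies below both $\pi^y$ and $\pi$. Hence

$$\|\pi^y-\pi\|\le\frac{|f(y)-g(y)|}{f(y)\vee g(y)},$$

and (b) follows from (4.2).

For (c), expand

$$\Phi(\pi^\eta)=\Phi(\pi)+2\Phi(\pi^\eta-\pi,\pi)+\Phi(\pi^\eta-\pi,\pi^\eta-\pi).\tag{4.3}$$

All the measures are carried by one interval of length 8, on which $0\le\phi(z-z')\le7$. The last term is thus at most $14\|\pi^\eta-\pi\|^2$, and its mean is at most $56h^2$.

For the middle term, let $W'$ be another independent uniform variable and put $z=q(W)-q(W')$. Then

$$E\Phi(\pi^\eta-\pi,\pi)=E[\phi(z+\xi-\eta)-\phi(z)].$$

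The quantity in brackets is at most 1, and it vanishes if $\eta=\xi$. Suppose that $\eta>\xi$.

- If $W'\le W$, then $z\ge0$ and $z+\xi-\eta\in[-1,z]$, so the bracket is not positive.
- If $W'>W$, then $\Gamma(\xi,W')\ge\eta>\xi$.

The case $\eta<\xi$ is symmetric. So the bracket can be positive only if both $\Gamma(\xi,W)$ and $\Gamma(\xi,W')$ differ from $\xi$. By (4.1) and (4.2), this has probability $\int g(1-f/g)_+^2\le4h^2$. Substitution in (4.3) gives (c). □

The next lemma restores a short support. Given a boundedly supported probability measure $\pi$, put $\psi(z)=\int\phi(z-z')\,\pi(dz')$ and define the *disclosure set*

$$O(\pi)=\begin{cases}\mathbf R,&\Phi(\pi)>1,\\ \{z:\psi(z)>2\},&\Phi(\pi)\le1.\end{cases}$$

LEMMA 2. *Let $\Delta\sim\pi$, $O=O(\pi)$ and $p=\pi(O)$. Let $\pi^*$ be the point mass at $\Delta$ if $\Delta\in O$, and $\pi(\cdot\mid O^c)$ otherwise. Then $\pi^*$ is carried by an interval of length 6, and*

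$$E\Phi(\pi^*)\le\Phi(\pi)-p,\qquad E\|\pi^*-\pi\|^2\le2p.$$

PROOF. If $\Phi(\pi)>1$, then $p=1$ and $\pi^*$ is a point mass, so all claims are clear.

Suppose that $\Phi(\pi)\le1$. Since $\int\psi\,d\pi=\Phi(\pi)$, we have $p\le1/2$. By Jensen's inequality $\psi(z)\ge|z-\bar z|-1$, where $\bar z$ is the mean of $\pi$. Hence $O^c\subset[\bar z-3,\bar z+3]$. Next,

$$E\Phi(\pi^*)\le\frac1{1-p}\int_{O^c}\psi\,d\pi\le\frac{\Phi(\pi)-2p}{1-p}\le\Phi(\pi)-p,$$

where the last step uses $\Phi(\pi)\le1$. Finally, $\|\pi^*-\pi\|$ is at most 1 on $\{\Delta\in O\}$ and equals $p$ otherwise. □

We now iterate these two steps.

PROPOSITION 1. *Let $\omega_0,\dots,\omega_K$ be random elements of Polish spaces, generating a filtration $(\mathcal F_k)$. Let $\eta_k\in[-1,1]$ be adapted, with conditional law $F_k$ given $\mathcal F_{k-1}$. Let $G_k$ be an $\mathcal F_{k-1}$-measurable probability measure on $[-1,1]$. Suppose that $G_k$ agrees with $F_k$ on the cells of a fixed finite partition into Borel sets of diameter at most $b$. Then there exist $\xi_1,\dots,\xi_K$ with the following properties.*

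(a) *The variable $\xi_k$ lies in the same cell as $\eta_k$, and has conditional law $G_k$ given $\omega_0,\dots,\omega_{k-1},\xi_1,\dots,\xi_{k-1}$.*

(b) *For all $0<\theta\le1$ and $x\ge0$,*

$$P\Big\{\max_k|S_k(\xi)-S_k(\eta)|>Cb\Big[\theta\sum_kh^2(F_k,G_k)+\frac{1+x}\theta\Big]\Big\}\le e^{-x}.$$

PROOF. Rescale so that $b=1$, and write $H_k=h^2(F_k,G_k)$.

(i) *Construction.* We generate the $\omega_k$ and $\xi_k$ together. Let $\Delta_k=\sum_{l\le k}(\xi_l-\eta_l)$. The public history $\mathcal P_k$ will be generated by $\omega_0,\dots,\omega_k$ and the announcements described below. Let $\pi_k$ be the conditional law of $\Delta_k$ given $\mathcal P_k$. Start with $\omega_0$ and with $\pi_0$ the point mass at 0.

Suppose that $k-1$ steps are complete and that $\pi_{k-1}$ is carried by an interval of length 6. Step $k$ has four parts, and each random draw uses fresh randomness.

1. Let $W_k$ be the randomized probability integral transform of $\Delta_{k-1}$ under $\pi_{k-1}$. It is uniform and independent of $\mathcal P_{k-1}$, and $\Delta_{k-1}$ is the $W_k$-quantile of $\pi_{k-1}$.
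2. Draw $\xi_k$ from $G_k$. Put $\eta_k=\Gamma_k(\xi_k,W_k)$, where $\Gamma_k$ is formed from $F_k$ and $G_k$.
3. Draw $\omega_k$ from its original conditional law given $\omega_0,\dots,\omega_{k-1}$ and $\eta_k$.
4. Announce whether $\Delta_k\in O(\pi_{k-1}^{\eta_k})$. If it is, announce $\Delta_k$ as well.

Given $\mathcal P_{k-1}$, Lemma 1 applies to part 2, so $\eta_k$ has conditional law $F_k$. By part 3, the sequence $(\omega_k)$ has its original law. Statement (a) holds by part 2.

Given $\mathcal P_{k-1}$ and $\eta_k$, the draw in part 3 is independent of $\Delta_k$. The conditional law of $\Delta_k$ before the announcement is therefore $\pi_{k-1}^{\eta_k}$. It follows that $\pi_k$ is obtained from this law as in Lemma 2. In particular it is carried by an interval of length 6, and the induction continues.

(ii) *Increments.* Let $E_k$ denote expectation given $\mathcal P_{k-1}$. Let $p_k$ be the conditional probability, given $\mathcal P_{k-1}$, that $\Delta_k$ is announced. Put $\zeta_k=\Phi(\pi_k)-\Phi(\pi_{k-1})$. Lemmas 1 and 2 give

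$$E_k\zeta_k\le64H_k-p_k,\qquad E_k\|\pi_k-\pi_{k-1}\|^2\le8H_k+4p_k.\tag{4.4}$$

Let $m_k$ be the mean of $\pi_k$, and define

$$R_k=m_k-\sum_{l\le k}\int y\,(G_l-F_l)(dy),\qquad\rho_k=R_k-R_{k-1}.$$

Since $E_km_k=E_k\Delta_k$, we have $E_k\rho_k=0$. Also

$$|S_k(\xi)-S_k(\eta)-R_k|=|\Delta_k-m_k|\le6.\tag{4.5}$$

One interval of length 8 carries both $\pi_{k-1}$ and $\pi_k$. Hence $|\rho_k|\le9$ and $|\zeta_k|\le7$, and

$$|m_k-m_{k-1}|\le8\|\pi_k-\pi_{k-1}\|,\qquad|\zeta_k|\le14\|\pi_k-\pi_{k-1}\|.$$

Because $\rho_k$ is the centered version of $m_k-m_{k-1}$, (4.4) yields

$$E_k[\rho_k^2+\zeta_k^2]\le260(8H_k+4p_k).\tag{4.6}$$

(iii) *An exponential supermartingale.* Let $B=2080$ and $|s|\le1/B$, and put $z=s\rho_k+Bs^2\zeta_k$. Then $|z|\le1$, so $e^z\le1+z+z^2$. Also $z^2\le2s^2(\rho_k^2+\zeta_k^2)$. By (4.4) and (4.6),

$$E_ke^z\le1+Bs^2(64H_k-p_k)+520s^2(8H_k+4p_k)=1+66Bs^2H_k.$$

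The terms in $p_k$ have cancelled. Thus

$$\exp\Big\{sR_k+Bs^2\Phi(\pi_k)-66Bs^2\sum_{l\le k}H_l\Big\}$$

is a $(\mathcal P_k)$-supermartingale starting at 1. Apply the maximal inequality with $s=\pm\theta/B$, and use $\Phi\ge0$. This gives

$$P\Big\{\max_k|R_k|>66\,\theta\sum_kH_k+B(1+x)/\theta\Big\}\le2e^{-1-x}.$$

Together with (4.5), this proves (b). □

**5. Approximation of martingales in discrete time.** Proposition 1, applied with a single cell, gives a bound in terms of $h$. That does not suffice for survival data, where the conditional law of the next covariate is carried by the risk set and may be singular to its mean. We therefore change the law one dyadic scale at a time.

THEOREM 1. *Let $\eta_1,\dots,\eta_K\in[-1,1]$ be adapted to a filtration, with conditional laws $F_k$. Let $G_1,\dots,G_K$ be nonrandom probability measures on $[-1,1]$, and put $Q=\sum_kd(F_k,G_k)$. There exist independent variables $\xi_k\sim G_k$ such that, for all $0<\theta\le1$ and $x\ge0$,*

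$$P\Big\{\max_k|S_k(\xi)-S_k(\eta)|>C\Big[\theta Q+\frac{1+x}\theta\Big]\Big\}\le e^{-x}.\tag{5.1}$$

*In particular,*

$$E\max_k|S_k(\xi)-S_k(\eta)|\le C\big(1+\sqrt{EQ}\big).\tag{5.2}$$

PROOF. We may replace the filtration by the one generated by $\omega_0=F_1$, $\omega_k=(\eta_k,F_{k+1})$ for $0<k<K$, and $\omega_K=\eta_K$.

For a dyadic interval $I$, let $G_k^I$ be $G_k$ conditioned on $I$. If $G_k(I)=0$, let it be the uniform law on $I$. Define

$$F_k^{(j)}=\sum_{I\in\mathcal D_j}F_k(I)\,G_k^I.$$

Then $F_k^{(0)}=G_k$, and $F_k^{(j)}$ agrees with $F_k^{(j+1)}$ on $\mathcal D_j$. Moreover $h(F_k^{(j)},G_k)=h_j(F_k,G_k)$, so

$$h^2\big(F_k^{(j+1)},F_k^{(j)}\big)\le4h_{j+1}^2(F_k,G_k).\tag{5.3}$$

Choose $J$ with $2^J\ge4K$. Draw $\eta_k^{(J)}$ from $G_k^I$, where $I$ is the cell of $\mathcal D_J$ containing $\eta_k$, and adjoin it to $\omega_k$. Its conditional law given the past is $F_k^{(J)}$, and $|S_k(\eta^{(J)})-S_k(\eta)|\le1$.

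For $j=J-1,\dots,0$, apply Proposition 1 to $\eta^{(j+1)}$, with target laws $F_k^{(j)}$, partition $\mathcal D_j$ and $b=2^{1-j}$. Call the result $\eta^{(j)}$, and adjoin $\eta_k^{(j)}$ to $\omega_k$ before the next application. The variables $\xi_k=\eta_k^{(0)}$ have the nonrandom conditional laws $G_k$, so they are independent.

At stage $j$, use Proposition 1(b) with $\theta2^{-j/2}$ in place of $\theta$ and $x+j+1$ in place of $x$. The exceptional probabilities sum to less than $e^{-x}$. Off the exceptional events, (5.3) bounds the total error by

$$1+C\sum_{j\ge0}\Big[\theta\,2^{-3j/2}\sum_kh_{j+1}^2(F_k,G_k)+2^{-j/2}\,\frac{2+x+j}\theta\Big].$$

This proves (5.1). The coupling does not depend on $\theta$. Integrating over $x$ with $\theta=(1+\sqrt{EQ})^{-1}$ gives (5.2). □

**6. Approximation of point process martingales.** Let $N$ be a marked point process on $(0,1]\times[-1,1]$, with no simultaneous points and with predictable intensity kernel $\nu_t(dy)$. Its martingale is

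$$M(t)=\int_0^t\!\!\int y\,[N(ds,dy)-\nu_s(dy)\,ds].\tag{6.1}$$

If the kernel is a nonrandom $\mu_t$, then $N$ is Poisson and the martingale has independent increments. We call it the *compensated Poisson process with kernel $\mu$*.

THEOREM 2. (a) *Let $\mu_t$ be a nonrandom kernel, and suppose that the total masses of $\nu_t$ and $\mu_t$ are bounded by some constant. Put $Q=\int_0^1d(\nu_t,\mu_t)\,dt$. There is a compensated Poisson process $L$ with kernel $\mu$ such that, for all $0<\theta\le1$ and $x\ge0$,*

$$P\Big\{\sup_t|M(t)-L(t)|>C\Big[\theta Q+\frac{1+x}\theta\Big]\Big\}\le e^{-x}.\tag{6.2}$$

(b) *Let $(N^1,\dots,N^r)$ be a multivariate counting process with bounded intensities $\nu^l$, and let $\mu^1,\dots,\mu^r$ be bounded nonrandom intensities. There are independent Poisson processes $\Pi^l$ with intensities $\mu^l$ such that, for each $l$, (6.2) holds with*

$$M=N^l-\int_0^\cdot\nu^l,\qquad L=\Pi^l-\int_0^\cdot\mu^l,\qquad Q=\int_0^1\big(\sqrt{\nu^l}-\sqrt{\mu^l}\big)^2.$$

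*The constant $C$ depends neither on $r$ nor on the bounds for the intensities.*

PROOF. (a) Call a random variable *negligible* if, for all $x\ge0$, it exceeds $C(1+x)$ with probability at most $e^{-x}$. Finitely many such terms can be absorbed in (6.2).

Let $\bar\nu$ bound the total masses. Cut $(0,1]$ into $K$ equal intervals $I_k$, with $K$ so large that $\varepsilon=\bar\nu/K$ satisfies $\varepsilon\le1/4$ and $K\varepsilon^2\le1$. Let $E_k$ denote expectation given the history at the start of $I_k$. By the Azuma–Hoeffding inequality, the maximal modulus of any martingale with $K$ increments bounded by $2\varepsilon$ is negligible.

Let $n_k$ be the number of points in $I_k$. Given the past, $n_k\ge s$ has probability at most $\varepsilon^s/s!$. Hence

$$E_k(n_k-1)_+\le\varepsilon^2,\qquad E_ke^{(n_k-1)_+}\le1+8\varepsilon^2,$$

and so $\sum_k(n_k-1)_+$ is negligible.

Let $\eta_k$ be the first mark in $I_k$, or 0 if there is none. Its conditional law is

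$$F_k=\varphi_k+(1-|\varphi_k|)\delta_0,$$

where $|\cdot|$ denotes total mass. Here $\varphi_k\le E_k\int_{I_k}\nu_t\,dt$, and the two measures differ in mass by at most $\varepsilon^2$.

Put $A_k=\int_{I_k}\int y\,\nu_t(dy)\,dt$. For every $k$ and every $t\in I_k$,

$$|M(t)-S_{k-1}(\eta)|\le1+\sum_l(n_l-1)_++\varepsilon+K\varepsilon^2+\max_j\Big|\sum_{l\le j}(A_l-E_lA_l)\Big|.\tag{6.3}$$

The right-hand side is negligible.

Define $G_k=\chi_k+(1-|\chi_k|)\delta_0$ in the same way for the Poisson process with kernel $\mu$. By subadditivity, the triangle inequality and convexity,

$$h_j^2(F_k,G_k)\le h_j^2(\varphi_k,\chi_k)+\varepsilon^2\le2E_k\int_{I_k}h_j^2(\nu_t,\mu_t)\,dt+9\varepsilon^2.\tag{6.4}$$

The variables $\int_{I_k}d(\nu_t,\mu_t)\,dt$ lie in $[0,2\varepsilon]$. Therefore $\sum_kd(F_k,G_k)$ is at most $2Q$ plus a negligible term.

Take $\xi_k$ from Theorem 1. Independently for each $k$, draw a Poisson process on $I_k$ from its conditional law given that its first mark (0 if there is none) is $\xi_k$. The pieces form a Poisson process with kernel $\mu$. Its martingale $L$ satisfies the analogue of (6.3), and (6.2) follows from (5.1).

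(b) Encode the types as distinct marks $v_1,\dots,v_r\in(1/2,1]$ and discretize as before. Let $F_k^{[l]}$ give $v_1,\dots,v_l$ their masses under $G_k$, give $v_{l+1},\dots,v_r$ their masses under $F_k$, and put the rest at 0.

Pass from $F_k^{[l-1]}$ to $F_k^{[l]}$ by Proposition 1, using the cell $\{0,v_l\}$, the singletons $\{v_i\}$ for $i\ne l$, and one null cell for the remainder of $[-1,1]$. This stage affects only type $l$. Its error is $v_l$ times the error in the centered count of that type.

The mass at 0 is always at least $1/2$. Hence

$$h^2\big(F_k^{[l-1]},F_k^{[l]}\big)\le\Big(\sqrt{F_k\{v_l\}}-\sqrt{G_k\{v_l\}}\Big)^2+\varepsilon^2.$$

The estimates (6.3) and (6.4) apply to each type separately, and after $r$ stages the laws are $G_k$. The proof concludes as in (a). □

For independent summands, $Q$ has an exponential moment that does not depend on their number. This gives the main result.

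THEOREM 3. *Let $M^1,\dots,M^n$ be martingales of the form (6.1), defined on independent filtrations. Suppose that their kernels satisfy $\nu^i_t([-1,1])\le\kappa(t)$ for a nonrandom integrable function $\kappa$, and put $\Lambda=1+\int_0^1\kappa$. There is a compensated Poisson process $L$ with kernel $\mu_t=\sum_iE\nu^i_t$ such that, for all $x\ge0$,*

$$P\Big\{\sup_t\Big|\sum_{i=1}^nM^i(t)-L(t)\Big|>C\sqrt\Lambda\,(1+x)\Big\}\le e^{-x}.$$

PROOF. After the time change $t\mapsto(t+\int_0^t\kappa)/\Lambda$, we may assume $\kappa\le\Lambda$. The superposition of the point processes has kernel $\nu_t=\sum_i\nu^i_t$.

Let $S$ be a sum of independent variables in $[0,1]$, with mean $m$. The Chernoff exponent $s\log(s/m)-s+m$ is at least $(\sqrt s-\sqrt m)^2$. Thus $P\{(\sqrt S-\sqrt m)^2>u\}\le2e^{-u}$, and

$$E\exp\big\{\tfrac12(\sqrt S-\sqrt m)^2\big\}\le3.\tag{6.5}$$

Apply (6.5) to $S=\nu_t(I)/\Lambda$, for each $t$ and each dyadic interval $I$. The variable $Q$ is a weighted integral of the terms $(\sqrt{\nu_t(I)}-\sqrt{\mu_t(I)})^2$, and the total weight is

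$$\sum_{j\ge1}2^j2^{-3j/2}<5/2.$$

By Jensen's inequality, $E\exp\{Q/(5\Lambda)\}\le3$. Now use Theorem 2(a) with $\theta=\Lambda^{-1/2}$. □

**7. Approximation of the score process.** We return to (1.1). In this section $C$ may depend on $b_0=\sup_t|\beta_0(t)|$ and $\Lambda_0=\int_0^1\lambda_0$. The marks in (1.3) have mean zero, so $L_n$ is the compensated Poisson process with that kernel. Its variance function is $n\int_0^tw$, where

$$w=\lambda_0E[Y_1r_1(Z_1-a)^2].$$

THEOREM 4. *Under Assumptions A and B, for each $n$ the process $L_n$ can be constructed so that, for all $x\ge0$,*

$$P\Big\{\sup_t\big(|\mathcal M_n(t)-L_n(t)|+|\mathcal U_n(t)-L_n(t)|\big)>C(1+x)\Big\}\le e^{-x}.$$

PROOF. Theorem 3 applies to $\mathcal M_n$, with marks $Z_i-a$ and $\kappa=e^{b_0}\lambda_0$. It remains to bound the martingale

$$R=\mathcal M_n-\mathcal U_n=\sum_i\int_0^\cdot(A-a)\,dM_i.$$

Its jumps are bounded by 1, and

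$$\langle R\rangle_1=\int_0^1\lambda_0(t)T(t)\,dt,\qquad T=\frac{\big[\sum_iY_ir_i(Z_i-a)\big]^2}{\sum_iY_ir_i},$$

with $T=0$ when no one is at risk.

Fix $t$ and condition on $Y_1(t),\dots,Y_n(t)$. The terms $r_i(Z_i-a)$ with $Y_i=1$ are then independent, centered and bounded by $e^{b_0}$. Since $r_i\ge e^{-b_0}$, Hoeffding's inequality gives $P\{T(t)>2e^{3b_0}u\}\le2e^{-u}$. By Jensen's inequality,

$$E\exp\big\{\langle R\rangle_1/(4e^{3b_0}\Lambda_0)\big\}\le3.$$

Finally, $\exp(\pm R-\langle R\rangle)$ are supermartingales. Hence $\sup_t|R(t)|\le\langle R\rangle_1+x$ with probability at least $1-2e^{-x}$. □

We next treat the term for which Zucker and Karr sought a uniform approximation. Let $R_\alpha(s,t)$ be the reproducing kernel of the Sobolev space $H^m[0,1]$ under the inner product $\alpha\int f^{(m)}g^{(m)}+\int fgw$. The leading random term of their penalized estimator [see their (7.2) and (7.5)] is

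$$U_\alpha(t)=\frac1n\int_0^1R_\alpha(s,t)\,d\mathcal M_n(s).$$

COROLLARY 1. *Suppose in addition that $0<w_0\le w\le w_1$ and $m\ge1$. With probability at least $1-e^{-x}$, simultaneously for all $t\in[0,1]$ and $\alpha\in(0,1]$,*

$$\Big|U_\alpha(t)-\frac1n\int_0^1R_\alpha(s,t)\,dL_n(s)\Big|\le\frac{C(1+x)}{n\alpha^{1/2m}},$$

*where $C$ also depends on $m$, $w_0$ and $w_1$.*

PROOF. Put $b=\alpha^{1/2m}$ and $f(y)=bR_\alpha(t+by,t)$. By integration by parts and Theorem 4, it suffices to show that $\sup|f|+\int|f'|\le C$.

The function $f$ is defined on an interval of length at least 1. It satisfies $\mathcal B(f,g)=g(0)$ for all $g\in H^m$, where

$$\mathcal B(f,g)=\int f^{(m)}g^{(m)}\,dy+\int f\,g\;w(t+by)\,dy.$$

Uniformly over such intervals, $\mathcal B(g,g)\ge c\|g\|_{H^m}^2$ and $\sup|g|\le C\|g\|_{H^m}$. For $|\delta|\le1$, put $u=e^{\delta y}f$. Leibniz's rule gives

$$C\|u\|_{H^m}\ge u(0)=\mathcal B(e^{-\delta y}u,e^{\delta y}u)\ge(c-C|\delta|)\|u\|_{H^m}^2.$$

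So $\|e^{\pm\delta y}f\|_{H^m}\le C$ for a small fixed $\delta>0$. The required bound follows from the Cauchy–Schwarz inequality. □

REMARK. By (7.7) of Zucker and Karr, the standard deviation of $U_\alpha(t)$ has order $(n\alpha^{1/2m})^{-1/2}$. The uniform error above is of smaller order as soon as $n\alpha^{1/2m}\to\infty$. This is exactly the condition under which their Proposition 4 gives pointwise normality. Because the bound is simultaneous in $\alpha$, it also holds at a data-dependent $\alpha$.

COROLLARY 2. *Under Assumptions A and B, for each $n\ge2$ there is a standard Brownian motion $W$ such that, for all $x\ge0$,*

$$P\Big\{\sup_t\Big|\mathcal U_n(t)-W\Big(n\int_0^tw\Big)\Big|>C(\log n+x)\Big\}\le e^{-x}.$$

PROOF. We use a theorem of Sakhanenko (1984). Suppose that $X_j$ are independent and centered, with $\tau E|X_j|^3e^{\tau|X_j|}\le EX_j^2$. Then there are independent centered normal variables $X_j'$, with the same variances, such that

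$$E\exp\Big\{c\tau\max_k\Big|\sum_{j\le k}(X_j-X_j')\Big|\Big\}\le1+\tau\Big(\sum_jEX_j^2\Big)^{1/2},$$

where $c>0$ is absolute.

Cut $[0,1]$ into at most $Cn$ intervals on which $L_n$ gains variance 1, followed by one on which it gains less. Each increment $X$ satisfies $Ee^{\pm X}\le e$. The theorem therefore applies to the complete intervals with an absolute $\tau$. Extend the normal variables to a Brownian motion.

Within any one interval, each process moves from its initial value by more than $u$ with probability at most $2e^{1-u}$. A union bound and Theorem 4 complete the proof. □

**8. Sharpness of the bounds.** The dependence on $Q$ in Theorem 2(b) cannot be improved in general. For constant intensities $\nu$ and $\mu$, comparison of standard deviations gives $E[M(1)-L(1)]^2\ge(\sqrt\nu-\sqrt\mu)^2$.

The next result concerns the simplest survival martingale. It shows that the order of the error in Theorem 3 is exact. It also shows that both the jumps of $L$ and the use of two filtrations are needed.

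PROPOSITION 2. *Let $T_i$ be i.i.d. standard exponential variables, and put $\Sigma_n(t)=\sum_{i\le n}[1(T_i\le t)-t\wedge T_i]$ for $t\in[0,1]$. There is $c>0$ such that the following hold for every coupling.*

(a) *If $L$ has independent increments and $L(0)=0$, then $E\sup_t|\Sigma_n-L|^3\ge c$.*

(b) *If $W_n$ is a centered Gaussian process with the covariance of $\Sigma_n$, then $P\{\sup_t|\Sigma_n-W_n|\ge c\log n\}\to1$.*

(c) *Let $L$ be a compensated Poisson process with unit jumps and intensity $ne^{-t}$. If $\Sigma_n$ and $L$ are martingales for the same filtration, then $E[\Sigma_n(1)-L(1)]^2\ge c\sqrt n$.*

PROOF. (a) Put $X=\Sigma_n(1/2)$ and $X'=\Sigma_n(1)-X$. An individual contributes to $X'$ only if $T_i>1/2$, and it then contributes $-1/2$ to $X$. Hence

$$\operatorname{Cov}(X,X'^2)=-\tfrac n2\,(e^{-1/2}-e^{-1}).$$

The corresponding covariance for $L$ is zero. Let $\delta^3=E\sup_t|\Sigma_n-L|^3$, which we may assume finite. Both $X$ and $X'$ have $L^3$ norms at most $C\sqrt n$. Hölder's inequality then gives $n\le C\delta(\sqrt n+\delta)^2$, so $\delta$ is bounded below.

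(b) Cut $[0,1]$ into intervals of length $\varepsilon n^{-1}\log n$, discarding any remainder. Each increment of $\Sigma_n$ is at least $-\varepsilon\log n$. The increments of $W_n$ are independent, with variances at least $(\varepsilon/e)\log n$. With probability tending to 1, one of them is below $-\sqrt{\varepsilon/e}\,\log n$. Take $\varepsilon<1/e$.

(c) Let $\bar Y(t)$ be the number at risk. Common jumps have intensity at most $\bar Y(t)\wedge ne^{-t}$. The expected quadratic variation of $\Sigma_n-L$ is therefore at least $\int_0^1E|\bar Y(t)-ne^{-t}|\,dt$, which is at least $c\sqrt n$. □

**9. Remarks on extensions.**

*The multivariate case.* Let $\mathbf Z_i\in[0,1]^p$, let $\boldsymbol\beta_0$ be bounded, and let $\mathbf c(t)$ be a bounded nonrandom measurable vector. The proof of Theorem 4 uses only that the marks are bounded and centered, and that $r_i$ is bounded above and away from zero. It therefore applies to the contrast $\int_0^t\mathbf c(s)^{\mathsf T}d\,\mathcal U_n(s)$, with marks $\mathbf c^{\mathsf T}(\mathbf Z_i-\mathbf a)$.

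We have not proved a joint approximation for continuously distributed vector marks. Lemma 1 relies on the ordering of the line, and the dyadic sum in Theorem 3 relies on there being only $2^j$ cells at scale $2^{-j}$.

*General relative risk functions.* In the model of Prentice and Self (1983), the relative risk is $r(\beta_0Z_i)$, and $Z_i$ is replaced in the score by $Z_ir'(\beta_0Z_i)/r(\beta_0Z_i)$. Theorem 4 holds with the same proof if, on the range of $\beta_0Z_i$, both $r$ and $r'$ are bounded and $r$ is bounded away from zero.

*Dependent individuals.* Theorem 2 assumes no independence. In part (b), suppose that $\mu^l(t)\ge cn$ and $E\int_0^1(\nu^l-\mu^l)^2\le Cn$. Then $EQ$ is bounded, and so is the expected uniform error. This allows censoring schemes and interactions that depend on the whole sample.

*Changes of measure.* Let $P_0=G_1\otimes\dots\otimes G_K$, and let $P_1$ be any law on $[-1,1]^K$. The squared Hellinger distance is at most the Kullback–Leibler divergence. By the chain rule, Theorem 1 applied under $P_1$ has $EQ\le\mathrm{KL}(P_1\|P_0)$.

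By (5.2), the martingale part of the partial sums under $P_1$ can thus be coupled with the centered partial sums under $P_0$, with expected uniform error at most $C[1+\mathrm{KL}(P_1\|P_0)^{1/2}]$. This is a random walk counterpart of Girsanov's theorem, by which the martingale part of a Brownian motion remains Brownian after a change of measure.
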